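# Asymmetric Standing Pulses in Symmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a standing pulse of a one-dimensional neural network equation must be symmetric when it has a single interval of activity. The connection function is the wizard hat $w(x)=Ae^{-a|x|}-e^{-|x|}$ with $A,a>1$, and the gain function is nondecreasing with a positive threshold. We prove that some gain function supports an asymmetric pulse with a single peak if and only if the Heaviside gain supports a dimpled pulse. For the piecewise-linear gain of Guo and Chow, asymmetric pulses exist for some slope and threshold if and only if $a<A<a^3$. They are given by an explicit formula, occur at no more than countably many slopes, and are all linearly unstable. In contrast, for every $a$ and all sufficiently large $A$, we construct a smooth bounded gain function with an asymmetric single-peaked pulse that is asymptotically stable up to translation.

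## 1. Introduction

A patch of neurons that keeps itself active after a stimulus has ended is a standard model of working memory. Such a patch is described by a standing pulse of the equation

$$
\frac{\partial u(x,t)}{\partial t}=-u(x,t)+\int_{-\infty}^{\infty}w(x-y)f(u(y,t))\,dy. \tag{1.1}
$$

Here $u$ is the synaptic input, $w$ is an even connection function, and $f$ is the gain function. The position of the pulse stores the memory. Since the network does not distinguish left from right, the pulse is normally taken to be symmetric.

Amari [1] studied the Heaviside gain. There a pulse with one active interval is the convolution of $w$ with the indicator of that interval, so symmetry is automatic. Symmetric pulses for steep continuous gains were constructed in [11, 12]. Guo and Chow [7, 8] treated the nonsaturating gain

$$
f(u)=[\alpha(u-u_T)+1]\,\Theta(u-u_T),\qquad \alpha\ge0, \tag{1.2}
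$$

where $\Theta$ is the Heaviside function with $\Theta(0)=0$. They reduced existence to an equation between width and threshold, and they found a transition point $P$ at which a pulse acquires a central dimple. Symmetry is part of their definition of a single-pulse.

The asymmetric states that we know of in related work have several peaks. Guo and Yang [9] announced asymmetric multi-bump solutions for nonsaturating gains. Asymmetric "ladder" states accompany homoclinic snaking [2], and snaking has been computed for (1.1) with a smooth gain [6]. For a single active interval, the only general statement we have found is Lemma 4.2(iii) in the arXiv version of [12]. It asserts that a solution with a symmetric active set is even. This is correct for the Heaviside gain, but Theorem 5.1 below shows that it fails for smooth gains.

In this paper we determine when symmetry can fail for the wizard hat connection function with a positive threshold. Section 3 shows that an asymmetric single-peaked pulse exists for some gain function exactly when the point $P$ of the Heaviside network lies at a positive threshold. Section 4 finds all asymmetric single-pulses for the gain (1.2). They exist exactly in the range $a<A<a^3$, and they are unstable. Section 5 shows that for large $A$ a suitable smooth gain has a stable asymmetric single-peaked pulse.

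## 2. Neural network equations

Except in Section 4.1, the connection function is

$$
w(x)=Ae^{-a|x|}-e^{-|x|},\qquad A>1,\quad a>1. \tag{2.1}
$$

On $[0,\infty)$ it changes sign once, at $x_0=\ln A/(a-1)$. It decreases up to $x_m=\ln(aA)/(a-1)$ and increases afterwards. We write $W(x)=\int_0^xw$.

A *gain function* is a nondecreasing, left-continuous function that vanishes for $u\le u_T$ and is positive for $u>u_T$. We always assume $u_T>0$. Stationary solutions of (1.1) satisfy

$$
u=w*f(u). \tag{2.2}
$$

**Definition 2.1.** A *single-pulse* is a continuous solution of (2.2) such that, after a translation, $u>u_T$ on an interval $(-L,L)$ with $L>0$, and $u<u_T$ outside $[-L,L]$. It is *symmetric* if it is then even, and *asymmetric* otherwise. It is *single-peaked* if it is strictly increasing on $[-L,x_*]$ and strictly decreasing on $[x_*,L]$ for some $x_*$. A symmetric single-pulse with $u''(0)>0$ is a *dimple-pulse*.

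The half-width $L$ is called $x_T$ in [7]. A single-pulse is $C^1$, since $u'=w'*f(u)$. The condition outside $[-L,L]$ will always follow from the next lemma.

**Lemma 2.2.** *Let $\rho\ge0$ be bounded and supported in $[l,r]$, and let $u=w*\rho$. If $u(l)=u(r)=u_T>0$, then $u<u_T$ outside $[l,r]$, and $u'(l)>0>u'(r)$.*

*Proof.* For $t\ge0$ we have $u(r+t)=Ee^{-at}-Fe^{-t}$ with $E,F>0$ and $E-F=u_T$. Hence $u(r+t)\le u_Te^{-t}$ and $u'(r)=F-aE<0$. The left end is treated in the same way. ∎

As in [8], a perturbation $e^{\lambda t}h(x)$ of a pulse obeys, to first order,

$$
(1+\lambda)h=Th,\qquad Th(x)=\int w(x-y)h(y)\,d\nu(y),\qquad d\nu=f'(u(y))\,dy. \tag{2.3}
$$

A jump of $f$ of size $\beta$ gives $\nu$ an atom of mass $\beta/|u'|$ at each crossing of its level. The operator $T$ is compact and self-adjoint on $L^2(\nu)$, and $Tu'=u'$. The pulse is *linearly unstable* if $T$ has an eigenvalue greater than $1$. It is *linearly stable* if $1$ is simple and is the largest eigenvalue.

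## 3. Single-peaked pulses for a general gain function

### 3.1. The Amari case and the transition point $P$

Let $U_\ell=w*\mathbf 1_{(-\ell,\ell)}$. For $0<x\le\ell$,

$$
U_\ell'(x)=w(\ell+x)-w(\ell-x)=2e^{-\ell}\sinh x\left[1-e^{(a-1)(x_m-\ell)}\frac{\sinh ax}{a\sinh x}\right]. \tag{3.1}
$$

The last quotient increases strictly from $1$. So $U_\ell'<0$ on $(0,\ell]$ if $\ell\le x_m$. If $\ell>x_m$, then $U_\ell''(0)>0$, and $U_\ell$ first rises and then falls on $[0,\ell]$.

The single-pulses of the Heaviside gain have the form $U_\ell$, with threshold $W(2\ell)$. The transition point $P$ therefore lies at $\ell=x_m$, and its threshold is

$$
u_T^P=W(2x_m)=\frac Aa-1+(aA)^{-2/(a-1)}\Big(1-\frac1{a^3A}\Big). \tag{3.2}
$$

The function $W$ decreases beyond $x_0$. If $\ell>x_m$ and $W(2\ell)>0$, then $U_\ell(0)=2W(\ell)>W(2\ell)$, so $U_\ell$ is indeed a single-pulse. Thus the Heaviside gain has a dimple-pulse at some positive threshold if and only if $u_T^P>0$. This holds when $A\ge a$, and it fails when $A$ is close to $1$.

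The same number governs symmetry for all gain functions.

**Theorem 3.1.** *If $u_T^P\le0$, then every single-peaked pulse is symmetric, for every gain function. If $u_T^P>0$, then some gain function with two steps has an asymmetric single-peaked pulse.*

The first statement follows from Propositions 3.2 and 3.3. The second is proved in Section 3.4.

### 3.2. Symmetry of narrow pulses

The next argument is related to the continuous symmetrization used for purely attractive kernels in [3].

**Proposition 3.2.** *A single-peaked pulse with $L\le x_m$ is symmetric.*

*Proof.* For bounded intervals $I=(l,r)$ and $J$, with midpoints $c_I$ and $c_J$, put

$$
\mathcal F(I,J)=(w*\mathbf 1_J)(r)-(w*\mathbf 1_J)(l)=\int_I\int_Jw'(x-y)\,dy\,dx .
$$

Since $w'$ is odd, $\mathcal F(J,I)=-\mathcal F(I,J)$.

Suppose that $I\subset J$ and that $J$ has half-width at most $x_m$. By (3.1), the function $w*\mathbf 1_J$ decreases strictly on $\bar J$ with the distance from $c_J$. Hence

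$$
(c_I-c_J)\,\mathcal F(I,J)<0\quad\text{unless } c_I=c_J. \tag{3.3}
$$

The left side does not change when $I$ and $J$ are exchanged.

For $u_T\le\theta<\max u$, the sets $I_\theta=\{u>\theta\}$ are nested intervals. Let $c_\theta$ be their midpoints. We have $f(u)=\int\mathbf 1_{I_\theta}\,df(\theta)$. Since $u$ takes equal values at the two ends of $I_\theta$, equation (2.2) gives $\int\mathcal F(I_\theta,I_{\theta'})\,df(\theta')=0$. Multiplying by $c_\theta$, integrating and using antisymmetry, we get

$$
\iint(c_\theta-c_{\theta'})\,\mathcal F(I_\theta,I_{\theta'})\,df(\theta)\,df(\theta')=0 .
$$

By (3.3), $c_\theta$ is constant $df$-almost everywhere. So $f(u)$ is symmetric, and hence so is $u$. ∎

### 3.3. A bound on the width

**Proposition 3.3.** *If a single-peaked pulse has $L\ge x_m$, then $u_T^P\ge W(2L)>0$.*

*Proof.* The first inequality holds because $W$ decreases beyond $x_0$. Suppose that $W(2L)\le0$. For $0\le t\le1$ put

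$$
k_t(y)=t\,w(L-y)+(1-t)\,w(L+y),\qquad |y|\le L .
$$

Then $\int k_tf(u)\,dy=u_T$ and $\int k_t\,dy=W(2L)$.

The function $k_t$ is nonpositive for $|y|\le L-x_0$. It is nondecreasing on $[L-x_0,L]$, because there $L-y\le x_0$ and $L+y>x_m$. Likewise it is nonincreasing on $[-L,x_0-L]$. So $\{k_t\le0\}$ is an interval.

Let $x_*$ be the peak, and put $J_-(t)=\int_{-L}^{x_*}k_t$ and $J_+(t)=\int_{x_*}^Lk_t$. Since $w$ is first positive and then negative, $W(2L)\le0$ implies $\int_b^{2L}w\le0$ for all $b\in[0,2L]$. Hence $J_-(1)\le0$ and $J_+(0)\le0$.

The sets $\{J_-\le0\}$ and $\{J_+\le0\}$ are therefore closed and nonempty. They cover $[0,1]$, since $J_-+J_+\le0$. By connectedness they share a point $t$.

For this $t$, the peak $x_*$ lies in the interval $\{k_t\le0\}$, since otherwise one of $J_\pm$ would be positive. Thus $\int_{x_*}^rk_t$ first decreases and then increases as $r$ runs from $x_*$ to $L$. It ends at $J_+\le0$, so it is never positive. The same holds to the left of $x_*$. Therefore $\int_{I_\theta}k_t\le0$ for every level set $I_\theta$. Integrating against $df(\theta)$ gives $u_T\le0$, a contradiction. ∎

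### 3.4. Construction of asymmetric pulses near $P$

Assume $u_T^P>0$, and fix $\mu>0$ with $u_T^P+\mu w(x_m)>0$. Let $L$ be slightly larger than $x_m$. By (3.1) there is a first point $b>0$ with $U_L(b)=U_L(0)$, and $b\to0$ as $L\downarrow x_m$. Put

$$
I=(0,b),\qquad J=(-L,L),\qquad u=w*\Big(\mathbf 1_J+\frac\mu b\mathbf 1_I\Big).
$$

By the choice of $b$ we have $\mathcal F(I,J)=0$, and hence $\mathcal F(J,I)=0$. So $u(0)=u(b)$ and $u(-L)=u(L)$. Moreover $u(L)\to u_T^P+\mu w(x_m)>0$ as $L\downarrow x_m$.

To check the shape of $u$, consider

$$
g(x)=w(x_m+x)-w(x_m-x)+\mu w'(x),\qquad x\ge0,
$$

where $w'(0)$ means $w'(0^+)<0$. This function is continuous and negative on $[0,x_m]$, and hence on a slightly larger interval. As $L\downarrow x_m$, we have $u'(x)=g(x)+o(1)$ uniformly on $[b,L]$, and $u'(x)=-g(|x|)+o(1)$ uniformly on $[-L,0]$. On $(0,b)$,

$$
u''(x)=U_L''(x)+\frac\mu b\,[w'(x)+w'(b-x)]<0
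$$

once $b$ is small.

So $u$ has a single peak on $[-L,L]$. By Lemma 2.2 it is a single-pulse for the gain

$$
f(s)=\Theta(s-u(L))+\frac\mu b\,\Theta(s-u(0)).
$$

Its level sets $I$ and $J$ have different midpoints, so it is asymmetric. This completes the proof of Theorem 3.1. ∎

## 4. Single-pulse solutions for the piecewise-linear gain

In this section $f$ is given by (1.2), and pulses need not be single-peaked. Let $Kh(x)=\int_{-L}^Lw(x-y)h(y)\,dy$. The firing rate $v=1+\alpha(u-u_T)$ of a single-pulse satisfies

$$
v-\alpha Kv=c\ \text{ on }[-L,L],\qquad v(\pm L)=1,\qquad c=1-\alpha u_T. \tag{4.1}
$$

### 4.1. A necessary condition and instability

The first result holds for general connection functions. Its Fourier argument is a continuous analogue of one used by Trench [14] for repeated eigenvalues of Toeplitz matrices. We write $\hat w(k)=\int w(x)e^{ikx}dx$.

**Theorem 4.1.** *Let $w$ be any even function in $W^{1,1}(\mathbb R)$, and let $u$ be an asymmetric single-pulse for the gain (1.2). Then $1-\alpha\hat w$ changes sign at least twice on $(0,\infty)$. If $u'(\pm L)\ne0$, then $u$ is linearly unstable.*

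*Proof.* Let $\mathcal N$ be the kernel of $I-\alpha K$ in $L^2(-L,L)$. It is finite dimensional and consists of $C^1$ functions. If $h\in\mathcal N$ and $h(\pm L)=0$, then integration by parts gives $h'\in\mathcal N$.

Let $\phi(x)=v(x)-v(-x)$, extended by zero outside $[-L,L]$. It is not identically zero, because $u(x)-u(-x)=(w*\phi)(x)$. By (4.1), $\phi\in\mathcal N$ and $\phi(\pm L)=0$. Hence $\phi'\in\mathcal N$, and Plancherel's theorem gives

$$
\int(1-\alpha\hat w)|\hat\phi|^2dk=\int k^2(1-\alpha\hat w)|\hat\phi|^2dk=0 .
$$

The zeros of $\hat\phi$ are isolated, and $1-\alpha\hat w\to1$ at infinity. So $1-\alpha\hat w$ is negative somewhere. Let $k_0$ be the supremum of the points where it is negative.

If $1-\alpha\hat w\le0$ on $(0,k_0)$, then $(k^2-k_0^2)(1-\alpha\hat w)|\hat\phi|^2$ is nonnegative and has a positive integral. This contradicts the two identities. So the signs $+,-,+$ occur in this order on $(0,\infty)$.

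Next, some $h\in\mathcal N$ is nonzero at an endpoint. Otherwise differentiation would map $\mathcal N$ into itself and would have a complex eigenfunction $e^{zx}$, which does not vanish at $\pm L$.

The measure $\nu$ consists of $\alpha\,dx$ on $(-L,L)$ and atoms at $\pm L$. Let $h_0$ equal $h$ on $(-L,L)$ and $0$ at the atoms. Then $Th_0=h$ on $[-L,L]$. Hence in $L^2(\nu)$ we have $\langle h_0,(I-T)h_0\rangle=0$ but $(I-T)h_0\ne0$. This is impossible if $I-T\ge0$, so $T$ has an eigenvalue greater than $1$. ∎

For the wizard hat, the condition $u'(\pm L)\ne0$ always holds by Lemma 2.2.

### 4.2. Construction of all asymmetric single-pulses

We return to (2.1). By Theorem 4.1, asymmetry requires

$$
1-\alpha\hat w(k)=1-\frac{2\alpha aA}{k^2+a^2}+\frac{2\alpha}{k^2+1}=\frac{(k^2-q_1^2)(k^2-q_2^2)}{(k^2+a^2)(k^2+1)} \tag{4.2}
$$

with $0<q_1<q_2$. This is the case of imaginary eigenvalues in [7].

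Put $R(q)=(a^2+q^2)/(1+q^2)$, which decreases from $a^2$ to $1$. Comparing residues shows that (4.2) is equivalent to

$$
R(q_1)R(q_2)=aA,\qquad \alpha=\frac{(1+q_1^2)(1+q_2^2)}{2(a^2-1)}. \tag{4.3}
$$

Define $p(q)>0$ and $\delta(q)=\arctan q+\arctan(q/a)$ by

$$
pe^{i\delta}=(1+iq)(a+iq)=a-q^2+i(a+1)q. \tag{4.4}
$$

The function $\delta$ is strictly concave and increases from $0$ to $\pi$. We write $p_j=p(q_j)$ and $\delta_j=\delta(q_j)$.

For integers $1\le m<n$, an *$(m,n)$-resonance* is a solution of (4.3) together with

$$
q_1L+\delta_1=m\pi,\qquad q_2L+\delta_2=n\pi. \tag{4.5}
$$

As $L$ grows from $0$ to $\infty$, the roots $q_j$ of (4.5) decrease from $\infty$ to $0$. So $R(q_1)R(q_2)$ increases strictly from $1$ to $a^4$. Hence there is no resonance if $A\ge a^3$. If $A<a^3$, each pair $(m,n)$ has exactly one, with half-width $L_{mn}$ and slope $\alpha_{mn}$. Neither depends on $u_T$.

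At a resonance define

$$
V_1(x)=\frac{a-(-1)^mp_1\cos q_1x}{q_1^2},\qquad V_2(x)=\frac{a-(-1)^np_2\cos q_2x}{q_2^2}.
$$

By (4.4) and (4.5),

$$
V_j(\pm L)=1,\qquad V_j'(\pm L)=\mp(a+1). \tag{4.6}
$$

**Proposition 4.2.** *Asymmetric single-pulses occur only at resonances. At a resonance they are exactly the functions $u=w*(v\mathbf 1_{(-L,L)})$ with*

$$
v=v_{\kappa,s}=\kappa V_1+(1-\kappa)V_2+s\,(V_1'-V_2'),\qquad s\ne0, \tag{4.7}
$$

*for which $v>1$ on $(-L,L)$. Here $\kappa$ is fixed by the threshold through*

$$
a\alpha u_T=(\kappa_1-\kappa)(q_2^2-q_1^2),\qquad \kappa_1=\frac{a-q_1^2}{q_2^2-q_1^2}. \tag{4.8}
$$

*Proof.* As in [7], we apply $(a^2-\partial_x^2)(1-\partial_x^2)$ to the equation $v-\alpha Kv=c$. This gives $(\partial_x^2+q_1^2)(\partial_x^2+q_2^2)v=a^2c$. So $v=\sum b_ze^{zx}$, with $z\in\{0,\pm iq_1,\pm iq_2\}$. For $\mu\in\{1,a\}$,

$$
\int_{-L}^Le^{-\mu|x-y|}e^{zy}dy=\frac{2\mu e^{zx}}{\mu^2-z^2}-\frac{e^{zL}e^{-\mu(L-x)}}{\mu-z}-\frac{e^{-zL}e^{-\mu(L+x)}}{\mu+z}.
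$$

For even or odd $v$, it follows that $v-\alpha Kv$ is constant if and only if $\sum b_ze^{zL}/(\mu-z)=0$ for both values of $\mu$. The constant is then $b_0q_1^2q_2^2/a^2$. Taking linear combinations, the two conditions say that

$$
\sum_z\frac{b_ze^{zx}}{(1-z)(a-z)}
$$

and its derivative vanish at $x=L$.

Put $\psi_j=q_jL+\delta_j$. For an odd function $\sum B_jp_j\sin q_jx$, the conditions read

$$
\textstyle\sum B_j\sin\psi_j=0,\qquad \sum B_jq_j\cos\psi_j=0. \tag{4.9}
$$

For an even function $aC_0+\sum C_jp_j\cos q_jx$, they read

$$
\textstyle C_0+\sum C_j\cos\psi_j=0,\qquad \sum C_jq_j\sin\psi_j=0. \tag{4.10}
$$

Given an asymmetric pulse, apply (4.9) to the function $\phi$ from the proof of Theorem 4.1, and apply (4.10) to $\phi'$. We obtain $\sum B_j\sin\psi_j=\sum B_jq_j^2\sin\psi_j=0$. Hence $B_j\sin\psi_j=0$ for each $j$. If one $B_j$ vanished, (4.9) would force the other to vanish. So $\sin\psi_1=\sin\psi_2=0$, which is (4.5).

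At a resonance, the solutions of (4.9) are the multiples of $V_1'-V_2'$. The solutions of (4.10) are spanned by $V_1$ and $V_2$, whose constants are $q_2^2/a$ and $q_1^2/a$. By (4.6), the solutions of (4.1) are therefore the functions $v_{\kappa,s}$ with $ac=\kappa q_2^2+(1-\kappa)q_1^2$. This is (4.8).

Conversely, for such a $v$ we have $u=u_T+(v-1)/\alpha$ on $[-L,L]$. If $v>1$ in the interior, Lemma 2.2 shows that $u$ is a single-pulse. It is asymmetric exactly when $s\ne0$. ∎

Call $\kappa$ *admissible* if $\kappa<\kappa_1$ and $v_{\kappa,0}>1$ on $(-L,L)$. The first condition says that $u_T>0$. Asymmetric pulses exist for a given $\kappa$ if and only if it is admissible. Indeed, $v_{\kappa,0}$ is the even part of $v_{\kappa,s}$, which gives necessity. Sufficiency holds for all small $s\neq0$, because $v_{\kappa,s}(\pm L)=1$ and $v_{\kappa,0}'(\pm L)\ne0$.

### 4.3. The range of existence

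**Theorem 4.3.** *The network (2.1), (1.2) has an asymmetric single-pulse for some $\alpha\ge0$ and $u_T>0$ if and only if*

$$
a<A<a^3 .
$$

*In that case there is a number $u^*>0$ such that, for $\alpha=\alpha_{12}$, every threshold $u_T\in(0,u^*)$ has a continuum of asymmetric single-pulses, all of half-width $L_{12}$.*

*Proof.* We already know that $A<a^3$ is necessary. Let $\kappa$ be admissible for some resonance, and let $v=v_{\kappa,0}$. In terms of $d=L-x$,

$$
V_j=\frac{a-p_j\cos(q_jd+\delta_j)}{q_j^2}=1+\frac{p_j}{q_j^2}\big[\cos\delta_j-\cos(q_jd+\delta_j)\big]. \tag{4.11}
$$

So $V_j>1$ for $0<d<d_j=2(\pi-\delta_j)/q_j$, and $V_j=1$ at $d=d_j$. We have $d_2<d_1$, and also $d_2<d_*=(2\pi-\delta_2)/q_2\le L$. At $d=d_2$ we find $v-1=\kappa(V_1-1)$. Hence $\kappa>0$.

At $d=d_*$, formula (4.11) now gives

$$
1<v\le H(\kappa):=\kappa\,\frac{a+p_1}{q_1^2}+(1-\kappa)\,\frac{a-p_2}{q_2^2}.
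$$

Since $p_2>a$, the function $H$ is increasing and $H(0)<0$. Let $\kappa_0>0$ solve $H(\kappa_0)=1$. Every admissible $\kappa$ thus lies in $(\kappa_0,\kappa_1)$.

Put $t_j=a/q_j-q_j$ and $\chi(t)=t\sqrt{t^2+(a+1)^2}$. By (4.4), $p_j(a/q_j^2-1)=\chi(t_j)$. Hence

$$
H(\kappa_1)-1=\Big(\frac{a^2}{q_1^2q_2^2}-1\Big)+\frac{\chi(t_1)+\chi(t_2)}{q_2^2-q_1^2}.
$$

The function $\chi$ is odd and increasing, and $t_1+t_2=(q_1+q_2)\big(a/(q_1q_2)-1\big)$. So both terms have the sign of $a-q_1q_2$. Setting $k=0$ in (4.2) gives $a^2-q_1^2q_2^2=2a\alpha(A-a)$. Therefore $\kappa_0<\kappa_1$ if and only if $A>a$. This proves necessity.

For sufficiency, take $(m,n)=(1,2)$ and any $\kappa\in(\kappa_0,\kappa_1)$. Then $v(0)=H(\kappa)>1$. Also $q_1L<\pi<q_2L<2\pi$, and on $(0,L]$

$$
v'(x)=-\sin q_1x\left[\kappa\frac{p_1}{q_1}-(1-\kappa)\frac{p_2}{q_2}\,\frac{\sin q_2x}{\sin q_1x}\right].
$$

The derivative of the quotient of sines has the sign of

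$$
D(x)=q_2\cos q_2x\,\sin q_1x-q_1\cos q_1x\,\sin q_2x .
$$

We have $D(0)=0$ and $D'=-(q_2^2-q_1^2)\sin q_1x\sin q_2x$. So $D$ decreases up to $\pi/q_2$ and then increases up to $L$. By (4.4) and (4.5),

$$
D(L)=-\frac{(a+1)q_1q_2(q_2^2-q_1^2)}{p_1p_2}<0 .
$$

The quotient is therefore strictly decreasing, and $v'$ has at most one zero in $(0,L]$.

Now $v>1$ at $0$ and, by (4.6), just to the left of $L$, while $v(L)=1$. A point of $(0,L)$ with $v\le1$ would produce an interior minimum and an interior maximum, and thus two zeros of $v'$. So $\kappa$ is admissible. By (4.8) we may take $u^*=(\kappa_1-\kappa_0)(q_2^2-q_1^2)/(a\alpha)$. ∎

The running example of [7], with $A=2.8$ and $a=2.6$, lies in this range. Solving (4.3) and (4.5) numerically gives $\alpha_{12}\approx1.123$, $L_{12}\approx1.912$ and $u^*\approx0.107$. At this slope a whole interval of thresholds shares one width. These pulses therefore cannot be found from an existence function that assigns one threshold to each width.

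### 4.4. Higher resonances

**Theorem 4.4.** *Fix $a>1$.*

*(i) The $(m,n)$-resonance carries asymmetric single-pulses for some $A$ if and only if $m$ and $n$ are coprime. It then does so for all $A<a^3$ close enough to $a^3$.*

*(ii) If $a^2\le A<a^3$, then the slopes $\alpha_{1n}$, $n\ge2$, are distinct, and each carries asymmetric single-peaked pulses at some positive threshold.*

*Proof.* (i) Suppose that $g=\gcd(m,n)\ge2$. Put $e_j=\delta_j/q_j$. Then $e_2<e_1$ by concavity, and $e_2<L$ by (4.5). Let $d=\frac2g(L+e_2)$, which lies in $(0,2L)$. Since $q_2d=2\pi n/g$, formula (4.11) gives $V_2=1$ there. The same formula gives $V_1\le1$ on the interval

$$
\big[\tfrac2g(L+e_1)-2e_1,\ \tfrac2g(L+e_1)\big],
$$

which contains $d$. So $v_{\kappa,0}\le1$ at $d$ for every $\kappa>0$, and no $\kappa$ is admissible.

Now let $g=1$ and $A\uparrow a^3$. Then $q_j\to0$, $L\to\infty$, $\kappa_1\to\infty$ and $d_2/L\to2/n$. We show that $\kappa=\frac12$ becomes admissible. For $0<d<d_2$, both $V_j$ exceed $1$. For $d=L\xi$ with $1/n\le\xi\le1$, we have uniformly

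$$
\frac{V_1+V_2}{L^2}\to\frac a{\pi^2}\left[\frac{1-\cos m\pi\xi}{m^2}+\frac{1-\cos n\pi\xi}{n^2}\right].
$$

By coprimality the limit vanishes only for $\xi\in2\mathbb Z$. So $V_1+V_2>2$ for $0<d\le L$ once $A$ is close to $a^3$.

(ii) We have $R(q_2)=aA/R(q_1)>A/a\ge a=R(\sqrt a)$. Thus $q_2^2<a$, which means $\kappa_1>1$. Take $\kappa=1$. Then $v_{1,0}=(a+p_1\cos q_1x)/q_1^2$ with $q_1L<\pi$. Its only critical point in $[-L,L]$ is a nondegenerate maximum. The same holds for $v_{1,s}$ when $s$ is small, so these are single-peaked pulses.

For fixed $L$, the root $q_2$ of (4.5) increases with $n$. Hence $L_{1n}$ increases strictly with $n$, and $q_1$ decreases strictly. Since $\alpha$ determines $q_1$, the slopes are distinct. ∎

## 5. Construction of stable asymmetric pulses

The pulses of Section 4 need a tuned slope and are unstable. Both features can be removed by changing the gain function.

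**Theorem 5.1.** *For every $a>1$ and all sufficiently large $A$, there is a bounded $C^\infty$ gain function for which (1.1), (2.1) has a stable asymmetric single-peaked pulse. More precisely, every solution with continuous initial data close enough to the pulse in the supremum norm stays close to it and converges exponentially to a translate of it.*

### 5.1. Strategy

We first build a pulse for a staircase gain. Such gains have been used to model graded memories [4]. We choose the steps so that a flank of the pulse has two stable shapes, and we use one shape on each side. We then smooth the staircase.

Consider edges $l_0<\dots<l_N<r_N<\dots<r_0$ and heights $\beta_j>0$, and put $\rho=\sum\beta_j\mathbf 1_{(l_j,r_j)}$. List the edges as $z_1<\dots<z_{2N+2}$. Give the edge $z_i$ the charge $\sigma_i=\beta_j$ if it is $l_j$, and $\sigma_i=-\beta_j$ if it is $r_j$. Then

$$
u(x)=(w*\rho)(x)=\sum_i\sigma_iW(x-z_i).
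$$

Let $M(x)=Aa^{-2}e^{-ax}-e^{-x}$. For $x>0$ we have $W=A/a-1+M'$ and $w=M''$. Regard

$$
E=\sum_{i<j}\sigma_i\sigma_jM(z_j-z_i)
$$

as a function of the gaps $g_k=z_{k+1}-z_k$. Define the *pressures* $\Pi_k=-\partial E/\partial g_k$, with $\Pi_0=\Pi_{2N+2}=0$. Since $\partial E/\partial z_k=\Pi_k-\Pi_{k-1}$, we get

$$
u(z_k)=\Big(\frac Aa-1\Big)\big(\rho(z_k^-)+\rho(z_k^+)\big)+\frac{\Pi_k-\Pi_{k-1}}{\sigma_k}. \tag{5.1}
$$

So $u(l_j)=u(r_j)$ for all $j$ whenever the sequence of pressures reads the same in both directions. The gaps themselves need not do so.

Suppose in addition that $u(l_0)>0$ and that

$$
u'>0\text{ on }[l_0,l_N],\qquad u''<0\text{ on }(l_N,r_N),\qquad u'<0\text{ on }[r_N,r_0]. \tag{5.2}
$$

By Lemma 2.2, $u$ is then a single-peaked pulse for the gain $f(s)=\sum\beta_j\Theta(s-\theta_j)$, where $\theta_j=u(l_j)$.

The measure $\nu$ in (2.3) has mass $\sigma_i/u'(z_i)$ at $z_i$. Write $h(z_i)=\zeta_iu'(z_i)$, and use $u'(z_i)=\sum_j\sigma_jw(z_i-z_j)$. This gives

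$$
\langle h,(I-T)h\rangle=\sum_{i<j}\sigma_i\sigma_jw(z_j-z_i)(\zeta_j-\zeta_i)^2. \tag{5.3}
$$

The right side is the second variation of $E$ when the edges move by $\zeta$. Hence the pulse is linearly stable if the Hessian of $E$ in the gaps is positive definite.

### 5.2. A flank with two stable shapes

Fix an integer $N>a$. Let $b_0=b_N=1$ and $b_1=\dots=b_{N-1}=\gamma$, where $\gamma>0$. For $\xi\in\mathbb R^N$ put $t=\xi_1+\dots+\xi_N$ and

$$
C(\xi)=\frac1{a^2}\sum_{0\le i<j\le N}b_ib_j\,e^{-a(\xi_{i+1}+\dots+\xi_j)},\qquad F(\xi)=C(\xi)-e^{-t}.
$$

The function $F$ will be the limiting energy of one flank. We write $\mathbf e=(1,\dots,1)^{\mathsf T}$.

**Lemma 5.2.** *For small $\gamma$ there are a number $\Pi>0$ and points $\xi^{(1)},\xi^{(2)}$ at which $\nabla F=-\Pi\mathbf e$ and $F''$ is positive definite. Their first coordinates differ, and their coordinates $\xi_2,\dots,\xi_{N-1}$ are positive.*

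*Proof.* For $y>0$ define $\xi(y)$ by

$$
e^{-a\xi_1}=e^{-a\xi_N}=y,\qquad e^{-a\xi_k}=\frac y{y+\gamma}\quad(1<k<N).
$$

Let $Y_k=\sum_{i\le k}b_ie^{-a(\xi_{i+1}+\dots+\xi_k)}$. Then $Y_0=1$, and by induction $Y_k=y+\gamma$ for $1\le k<N$. Since $\xi(y)$ and $b$ are unchanged by reversal,

$$
-\partial_kC=\frac1a\,Y_{k-1}e^{-a\xi_k}Y_{N-k}=S(y):=\frac{y(y+\gamma)}a\qquad(1\le k\le N).
$$

Thus $\nabla F(\xi(y))=-\Psi(y)\mathbf e$, where

$$
\Psi(y)=S-e^{-t}=\frac{y(y+\gamma)}a-\frac{y^{N/a}}{(y+\gamma)^{(N-2)/a}} .
$$

Because $N>a$, the function $\Psi$ is positive for small $y$. It tends to $0$ as $y\to0$ and to $\infty$ as $y\to\infty$. Also $\Psi(1)\to1/a-1<0$ as $\gamma\to0$, so we can fix $\gamma$ with $\Psi(1)<0$.

Choose a regular value $\Pi$ of $\Psi$ with $0<\Pi<\max_{(0,1)}\Psi$. Let $y_1$ and $y_2$ be the first roots of $\Psi=\Pi$ in $(0,1)$ and in $(1,\infty)$. Then $\Psi'(y_1)>0$ and $\Psi'(y_2)>0$.

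The matrix $C''$ is positive definite, since every term of $C$ is convex and the terms with $j=i+1$ contribute a positive diagonal matrix. Differentiating $\nabla C(\xi(y))=-S\mathbf e$ in $y$ gives $\mathbf e^{\mathsf T}(C'')^{-1}\mathbf e=-t'/S'$. The matrix $F''=C''-e^{-t}\mathbf e\mathbf e^{\mathsf T}$ is positive definite exactly when

$$
1-e^{-t}\,\mathbf e^{\mathsf T}(C'')^{-1}\mathbf e=\Psi'/S'
$$

is positive. So we may take $\xi^{(i)}=\xi(y_i)$. ∎

### 5.3. Joining two different flanks

Put $\Lambda=x_0$, so that $A=e^{(a-1)\Lambda}$, and let $\Lambda\to\infty$. Take

$$
\beta_0=\beta_N=1,\qquad \beta_j=\gamma e^{-a\Lambda/2}\quad(0<j<N).
$$

Let the gap $l_k-l_{k-1}$ be $\xi_k+\Lambda/2$ for $k=1,N$, and $\xi_k$ otherwise. Define the gaps $r_{k-1}-r_k$ in the same way from a second vector $\tilde\xi$. Let the middle gap $r_N-l_N$ be $\frac32\Lambda+\tau$.

We use $M(x)=a^{-2}e^{-\Lambda}e^{-a(x-\Lambda)}-e^{-x}$. Within the left flank, the first term of $M$ contributes exactly $e^{-\Lambda}C(\xi)$ to $E$. The second contributes $-e^{-\Lambda}e^{-t}$ from the pair $(l_0,l_N)$, and $O(e^{-(a+1)\Lambda/2})$ from the other pairs. The right flank is the same.

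The pair $(l_N,r_N)$ contributes $e^{-3\Lambda/2}(e^{-\tau}+o(1))$. Every other pair of edges from opposite flanks is at distance at least $2\Lambda-O(1)$, and contributes $O(e^{-2\Lambda})$. Hence

$$
E=e^{-\Lambda}\big[F_\Lambda(\xi)+F_\Lambda(\tilde\xi)\big]+e^{-3\Lambda/2}G_\Lambda(\xi,\tilde\xi,\tau), \tag{5.4}
$$

where $F_\Lambda\to F$ and $G_\Lambda\to e^{-\tau}$ in $C^2$ on compact sets.

We prescribe the pressure $e^{-\Lambda}\Pi$ in all $2N$ flank gaps, and $e^{-3\Lambda/2}$ in the middle gap. After division by these exponential factors, the equations converge locally in $C^1$ to

$$
\nabla F(\xi)=-\Pi\mathbf e,\qquad \nabla F(\tilde\xi)=-\Pi\mathbf e,\qquad e^{-\tau}=1 .
$$

The point $(\xi^{(1)},\xi^{(2)},0)$ is a nondegenerate solution of this system. So for large $\Lambda$ the exact equations have a solution that tends to it. All its gaps are positive, and $l_1-l_0\ne r_0-r_1$. By (5.1), we have $u(l_j)=u(r_j)$ and $u(l_0)=A/a-1+e^{-\Lambda}\Pi>0$.

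To examine the Hessian of $E$, scale the variations of $\xi$ and $\tilde\xi$ by $e^{\Lambda/2}$, and that of $\tau$ by $e^{3\Lambda/4}$. By (5.4), the Hessian then converges to the block diagonal matrix with blocks $F''(\xi^{(1)})$, $F''(\xi^{(2)})$ and $1$. So it is positive definite for large $\Lambda$.

It remains to check (5.2). For $x>0$,

$$
w(x)=e^{-x}\big(e^{(a-1)(\Lambda-x)}-1\big),\qquad -w'(x)=e^{-x}\big(ae^{(a-1)(\Lambda-x)}-1\big).
$$

Both functions are at least $-e^{-\Lambda}$ everywhere. For large $\Lambda$, both are at least $e^{-4\Lambda/5}$ on $(0,\frac45\Lambda]$.

A point of $[l_0,l_N]$ lies within $\frac45\Lambda$ of $l_0$ or $l_N$. The right edges are farther away than $\Lambda$, so they contribute positively to $u'=\sum\sigma_iw(x-z_i)$. Hence $u'\ge e^{-4\Lambda/5}-Ne^{-\Lambda}>0$ there. In the same way $u'<0$ on $[r_N,r_0]$.

A point of $(l_N,r_N)$ lies within $\frac45\Lambda$ of $l_N$ or $r_N$. There

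$$
u''(x)=\sum_i|\sigma_i|\,w'(|x-z_i|)\le-e^{-4\Lambda/5}+(2N+1)e^{-\Lambda}<0 .
$$

So for every large $A$ we have a linearly stable, asymmetric, single-peaked pulse for a staircase gain.

### 5.4. Smoothing the gain function

Fix such a pulse. Let $\eta$ be a smooth probability density that is positive exactly on $(-1,1)$, and put

$$
f_\varepsilon(u)=\sum_j\beta_j\int\Theta(u-\theta_j-\varepsilon s)\,\eta(s)\,ds .
$$

This way of writing a smooth gain is taken from Coombes and Schmidt [5]. The continuation theorem of [12] covers even pulses and one step, so we give a direct argument.

*Existence.* The unknowns are the positions $X_i(s)$ of the level crossings near $z_i$, with $X\in C([-1,1];\mathbb R^{2N+2})$. A bar denotes the mean with respect to $\eta$. Define

$$
U_X(x)=\sum_j\sigma_j\int W(x-X_j(s))\,\eta(s)\,ds,\qquad \mathcal G_i(X,\varepsilon)(s)=\sigma_i\big[U_X(X_i(s))-u(z_i)-\varepsilon s\big].
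$$

The map $\mathcal G$ is $C^1$, because $w$ is bounded and uniformly continuous. It vanishes at $X=z$, $\varepsilon=0$. Its values lie in the space $Z=\{h:\sum\bar h_i=0\}$, because $W$ is odd and the edges $l_j,r_j$ have opposite charges and equal levels.

The derivative of $\mathcal G$ in $X$ at $(z,0)$ is

$$
h\mapsto\Big(\sigma_iu'(z_i)h_i(s)-\sum_j\sigma_i\sigma_jw(z_i-z_j)\bar h_j\Big)_i .
$$

On functions of mean zero, this is multiplication by the positive numbers $\sigma_iu'(z_i)$. On constants it is the symmetric matrix of the form (5.3), whose kernel is spanned by $(1,\dots,1)$. So the derivative is an isomorphism of $Z$. The implicit function theorem gives zeros $X^\varepsilon\in z+Z$ with $X^\varepsilon\to z$ as $\varepsilon\to0$.

Let $u_\varepsilon=U_{X^\varepsilon}$. Then $u_\varepsilon\to u$ and $u_\varepsilon'\to u'$ uniformly, and $u_\varepsilon''\to u''$ locally uniformly on $(l_N,r_N)$. Take $\varepsilon>0$ small. By (5.2) and Lemma 2.2, $u_\varepsilon$ rises and then falls strictly on a fixed neighborhood of $[l_0,r_0]$, and it stays below $\theta_0-\varepsilon$ outside that neighborhood.

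Each set $\{u_\varepsilon>\theta_j+\varepsilon s\}$ is therefore the interval between the two corresponding points $X_i^\varepsilon(s)$. Hence $u_\varepsilon=w*f_\varepsilon(u_\varepsilon)$, and $u_\varepsilon$ is a single-peaked pulse. It is asymmetric, since its level sets at $\theta_0$ and $\theta_1$ still have different midpoints.

*Stability.* Put $\mu_i(s)=\sigma_i/u_\varepsilon'(X_i^\varepsilon(s))$. The substitution $y=X_i^\varepsilon(s)$ in (2.3) shows that $T$ is unitarily equivalent to the operator on $L^2(\eta\,ds)^{2N+2}$ with kernel

$$
\sqrt{\mu_i(s)}\;w\big(X_i^\varepsilon(s)-X_j^\varepsilon(s')\big)\sqrt{\mu_j(s')} .
$$

As $\varepsilon\to0$, this kernel converges uniformly to one that does not depend on $s$ or $s'$. The limiting operator has the same nonzero eigenvalues as the operator $T$ of the staircase pulse. So for small $\varepsilon$ the second largest eigenvalue, counted with multiplicity, is less than $1$. Since $Tu_\varepsilon'=u_\varepsilon'$, the pulse $u_\varepsilon$ is linearly stable.

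Equation (1.1) is now a smooth differential equation in the Banach space $C_b(\mathbb R)$, with linearization $T-I$. On this space $T$ is the restriction $C_b\to L^2(\nu)$ followed by a compact map $L^2(\nu)\to C_b$. It therefore has the same nonzero eigenvalues and algebraic multiplicities as on $L^2(\nu)$.

We use the following standard result ([10, Section 5.1]; see also [13, Theorem 2.1]). Suppose that a smooth vector field on a Banach space has a smooth regular curve of equilibria. Suppose that at one of them $0$ is an algebraically simple eigenvalue of the linearization, and that the rest of the spectrum lies in a half-plane $\operatorname{Re}\lambda\le-\lambda_0<0$. Then that equilibrium is stable, and nearby solutions converge exponentially to points of the curve.

Applying this to the curve of translates of $u_\varepsilon$ proves Theorem 5.1. ∎

The argument of this subsection is unchanged if $A$, $a$, the $\beta_j$ and the $\theta_j$ vary slightly along with $\varepsilon$. The stable asymmetric pulse therefore persists on an open set of these parameters.

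## 6. Discussion

For the wizard hat, a single interval of activity does not force a standing pulse to be symmetric. Neither does a single peak, even together with stability.

The dimple found by Guo and Chow explains where symmetry can first fail. Two nested level sets pull toward a common center unless the outer one is wide enough to produce a dimple. If $u_T^P\le0$, no single-peaked pulse is that wide. If $u_T^P>0$, a second step in the gain function is enough to break the symmetry.

For the gain (1.2), Theorem 4.1 shows that the symmetry assumption in [7, 8] loses no linearly stable single-pulse. It does lose unstable ones, exactly when $a<A<a^3$. Since $\int w=2(A/a-1)$ and $\int x^2w=4(A/a^3-1)$, this is the range in which excitation dominates the total weight while inhibition dominates the second moment.

The network of Theorem 5.1 has two stable pulses on the same active interval, each the mirror image of the other. It can thus hold a direction as well as a position, although its connections have no preferred direction.

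Two questions remain open. Theorem 5.1 gives no explicit bound on $A$, and we do not know the exact range in which an asymmetric single-peaked pulse can be stable. We also do not know whether the first part of Theorem 3.1 extends to single-pulses with several peaks.
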